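# Exact learning and pruning of pi-sigma neural networks from Gaussian samples in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper proves that the weights of a pi-sigma neural network can be recovered from random training samples in polynomial time. The network has $p$ standard Gaussian inputs, $n$ summing units, no bias node and a known injective activation function. Its outputs must determine the product of the summing units to $C n\log(np/\varepsilon)$ significant digits, for an absolute constant $C$. We recover all weights to relative error $\varepsilon$, up to order and scaling, with a number of samples and real arithmetic operations polynomial in $n$, $p$ and $\log(1/\varepsilon)$. The weight vectors need only be nonzero: they may be dependent, repeated or arbitrarily close. Integer weights are recovered exactly. Sparse networks whose nonzero weights are not too small are pruned exactly, from a number of samples logarithmic in $p$. For some of these networks, global minimization of the $L_{1/2}$ regularized error fails even with $p$ samples. The exponents in our bounds are large, and the result is theoretical.

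**Key words:** *pi-sigma neural network, exact learning, pruning, product of linear forms, tensor train, $L_{1/2}$ regularization*

## 1. Introduction

A pi-sigma neural network (PSNN) multiplies the outputs of $n$ linear summing units and passes the product through an activation function. Shin and Ghosh [15] proposed it as a way to obtain a polynomial of degree $n$ in $p$ inputs from only $np$ weights.

PSNNs are usually trained by online or offline gradient methods with a penalty term [12, 16]. Mohamed, Wu and Liu [12] use a smoothed form of the $L_{1/2}$ regularizer [17] in order to learn and prune the network at the same time. Their convergence theorem concerns stationary points. It does not say whether the limit is the network that produced the data, or whether the right weights are removed. We ask whether these two goals can be reached at a cost polynomial in the size of the network.

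The task is to factor a product of linear forms that is seen only at random points. Interpolation treats $\binom{n+p-1}{n}$ coefficients as unknowns. Polynomial-time factoring methods [8, 9] must choose the points at which the polynomial is evaluated. For Gaussian samples, Chen and Meka [5] learn nondegenerate low-rank polynomials with polylogarithmic dependence on $1/\varepsilon$, at a cost at least exponential in the degree. High-accuracy recovery is also known for rectified networks with full-rank weights [1] and for separated mixtures of regressions [10].

Taking logarithms turns a PSNN into a positive sum of ridge functions. The closest earlier work concerns such sums. Liu and Li [11] and Diakonikolas and Kane [7] showed how to estimate high-order moment tensors inside nested subspaces of small dimension. Building on this, Diakonikolas, Diakonikolas, Wang and Zarifis [6] and Zheng [18] learn positive sums of ReLUs in time polynomial in the dimension, the width and $1/\varepsilon$. Zheng's method uses tensor trains and a convex fit based on a tangent approximation. Our initialization adapts the moment framework of [7, 11], and we regard it as a variant of these results.

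The new difficulty is to pass from $1/\varepsilon$ to $\log(1/\varepsilon)$, as exact recovery requires. Sample averages are only polynomially accurate. The usual analysis of Newton's method does not apply either, because the Jacobian degenerates when factors approach each other. We therefore refine subspaces instead of weights, using three observations.

1. If nested subspaces contain the tensor powers of the weights up to error $\eta$, then products of boundedly many of them contain these powers up to error about $\eta^9$.
2. A least-squares fit over these products reproduces the network to the improved accuracy, with no sampling error of order $L^{-1/2}$.
3. A penalty on the asymmetry of the fitted tensors lets us compute high-order derivatives of the fit. These give new subspaces of the same dimension with error $\eta^2$.

As in Hensel lifting, each round doubles the number of correct digits. The individual weights are extracted only at the end. We know of no earlier method that reconstructs arbitrary products of linear forms from random samples in polynomial time.

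Section 2 describes the network and the learning method, and Section 3 states the theorems. Section 4 gives two examples. Section 5 contains the proofs, and Section 6 concludes.

## 2. Offline learning method with symmetry regularization

### 2.1 Network and error function with $L_{1/2}$ regularization

Let $\omega_1,\dots,\omega_n\in\mathbb R^p$ be the weight vectors and $g$ the activation function. The network output is

$$g(P_\omega(x)),\qquad P_\omega(x)=\prod_{j=1}^n(\omega_j\cdot x). \tag{1}$$

For training samples $\{x^l,O^l\}_{l=1}^L$, the error function of [12] is

$$E(\omega)=\frac12\sum_{l=1}^L\big(O^l-g(P_\omega(x^l))\big)^2+\lambda\sum_{j,i}f^{1/2}(\omega_{ji}). \tag{2}$$

Here $f(t)=|t|$ for $|t|\ge a$, and $f(t)=-t^4/(8a^3)+3t^2/(4a)+3a/8$ otherwise. The case $a=0$ is the unsmoothed regularizer.

From now on $\omega$ denotes the true weights and $P=P_\omega$. We call $\hat\omega$ *$\varepsilon$-close* to $\omega$ if, after reordering, there are scalars $t_j$ with

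$$\prod_jt_j=1,\qquad \|\hat\omega_j-t_j\omega_j\|\le\varepsilon\|t_j\omega_j\|\quad(1\le j\le n).$$

Norms of vectors and tensors are Euclidean. We write $\sin(u,v)$ for the sine of the angle between the lines spanned by $u$ and $v$. This is a metric on lines. Put $w_j=\omega_j/\|\omega_j\|$ and

$$F(x)=\log|P(x)|=\text{const}+\sum_{j=1}^n\log|w_j\cdot x|,\qquad z^l=\log|g^{-1}(O^l)|. \tag{3}$$

### 2.2 Tensor trains and chains

A *train of width $R$* represents a tensor $T\in(\mathbb R^p)^{\otimes k}$ as $T_{i_1\dots i_k}=G_1(i_1)\cdots G_k(i_k)$, with matrices of size at most $R\times R$. The following operations on trains have polynomial cost [13]:

- linear combinations, for which the widths add;
- tensor products and inner products;
- applying a matrix or a linear functional to each of several slots;
- the exchange $\mathrm{sw}_i$ of slots $i$ and $i+1$, which multiplies the width by at most $p$.

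For $T$ of order $i\le m$, let $\mathrm{Pad}_m(T,u)$ be the sum of the $\binom mi$ tensors obtained by placing $T$, in order, on $i$ of $m$ slots and the vector $u$ on each remaining slot. It has a train of width at most $(i+1)R$, whose state records how many slots of $T$ have been used.

A *chain* of length $D$ is a sequence of subspaces

$$V_0=\mathbb R,\qquad V_k\subseteq W_k:=V_{k-1}\otimes\mathbb R^p,\qquad \dim V_k\le n\quad(1\le k\le D).$$

These spaces have orthonormal bases consisting of trains of width at most $n$.

We view a tensor of order $2k$ as an operator on $(\mathbb R^p)^{\otimes k}$. To *extend* a chain of length $k-1$ by such a tensor, compress the operator to $W_k$ and take the symmetric part. Then let $V_k$ be spanned by the eigenvectors of the $\min(n,\dim W_k)$ largest eigenvalues. This construction comes from [7, 11].

Given a chain of length $D$, let $\mathcal T_k^r$ be the sum of all spaces

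$$W_{m_1}\otimes\cdots\otimes W_{m_i},\qquad i\le r,\quad 1\le m_1,\dots,m_i\le D,\quad m_1+\dots+m_i=k.$$

Thus $\mathcal T_0^r=\mathbb R$. We write $\mathcal T_k=\mathcal T_k^{81}$. This space is spanned by at most $81(Dnp)^{81}$ trains of width at most $n$.

### 2.3 Error function with symmetry regularization

Let $0<\varepsilon\le1/2$ and set

$$\Lambda=1000np\lceil\log_2(1/\varepsilon)\rceil,\qquad \ell=\lceil\log_\Lambda(1/\varepsilon)\rceil,\qquad \delta=\Lambda^{-A}.$$

The absolute constant $A\ge20$ is fixed in Lemma 9. Let $D_*$ be the least power of two with $D_*\ge n\ell$. Then $9D_*\le\Lambda$.

Let $U$ be a set of at most $n$ unit vectors, and let $Q_u=I-uu^{\mathrm T}$. For a chain of length $D$, put $J=9D$ and consider the model

$$\Phi_\theta(x)=c+\sum_{u\in U}\Big[c_u\log|u\cdot x|+\sum_{k=1}^{J}\frac{\langle N_{u,k},x^{\otimes k}\rangle}{(u\cdot x)^k}\Big],\qquad N_{u,k}\in Q_u^{\otimes k}\mathcal T_k. \tag{4}$$

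It is linear in $\theta=(c,c_u,N_{u,k})$. We fit it on the set

$$\mathcal G=\{x:\ \|x\|\le2\Lambda^2,\ \ |u\cdot x|\ge\tfrac12\Lambda^{-3}\text{ for all }u\in U\}$$

with the error function

$$
\begin{aligned}
\mathcal E(\theta)={}&\sum_{l:\,x^l\in\mathcal G}(\Phi_\theta(x^l)-z^l)^2+\sum_{u,k}\sum_{i<k}\|N_{u,k}-\mathrm{sw}_iN_{u,k}\|^2\\
&+\delta^{2J}\sum_u\Big(c_u^2+\sum_k\|N_{u,k}\|^2\Big).
\end{aligned}\tag{5}
$$

This is a convex quadratic in $\Lambda^{O(1)}$ variables. Its coefficients are computed by train operations, so a minimizer $\hat\theta$ is found by solving one linear system.

Let $(t)_i=t(t-1)\cdots(t-i+1)$, and let $N[x]^i$ denote $N$ with its last $i$ slots contracted with $x$. For a point $x^0$, define the trains

$$\hat M_m=\sum_{u\in U}\Big[\frac{\hat c_u\,u^{\otimes m}}{(u\cdot x^0)^m}+\sum_{k=1}^J\sum_{i=0}^{\min(k,m)}\frac{(k)_i(-k)_{m-i}}{(-1)_{m-1}}\,\frac{\mathrm{Pad}_m(\hat N_{u,k}[x^0]^{k-i},u)}{(u\cdot x^0)^{k+m-i}}\Big]. \tag{6}$$

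They have width $\Lambda^{O(1)}$ and will approximate

$$M_m=\frac{\nabla^mF(x^0)}{(-1)_{m-1}}=\sum_{j=1}^nv_j^{\otimes m},\qquad v_j=\frac{w_j}{w_j\cdot x^0}. \tag{7}$$

The learning method is as follows.

1. Compute a set $U$ of rough directions by Lemma 8. Put $D=1$ and $V_1=\operatorname{span}U$.
2. Minimize (5) on fresh samples.
3. Draw a standard Gaussian $x^0$, for which no output is needed. Form $\hat M_1,\dots,\hat M_{4D}$.
4. If $D<D_*$, build a new chain from $V_0$ by extending with $\hat M_2,\hat M_4,\dots,\hat M_{4D}$. Double $D$ and return to Step 2.
5. If $D=D_*$, extract the weights from $\hat M_1,\dots,\hat M_n$ by Lemma 10.

## 3. Main results

We count operations on real numbers, including $\log$, square roots, $g^{-1}$ and Gaussian sampling. As usual, symmetric eigendecompositions and roots of univariate polynomials are charged polynomial cost. We use the following conditions, where $C_0$ is a sufficiently large absolute constant.

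**Assumption 1.** *The samples $(x^l,O^l)$ are independent and identically distributed, with $x^l\sim N(0,I_p)$. The order $n$ is known, and every $\omega_j$ is nonzero.*

**Assumption 2.** *The function $g$ is known and injective, and*

$$|g^{-1}(O^l)-P(x^l)|\le\nu|P(x^l)|,\qquad \nu=(\varepsilon/np)^{C_0n}.$$

*In particular, exact outputs are allowed for every $\varepsilon$.*

**Assumption 3.** *For known $s$ and $\kappa>0$, each $\omega_j$ has at most $s$ nonzero entries, all of modulus at least $\kappa\|\omega_j\|$.*

**Theorem 4.** *Under Assumptions 1 and 2, each of the following holds with probability at least $0.9$.*

*(i) The method of Section 2.3 returns weights that are $\varepsilon$-close to $\omega$. It uses $\mathrm{poly}(n,p,\log(1/\varepsilon))$ samples and operations.*

*(ii) If the weights are integers of modulus at most $2^B$ and $\varepsilon=2^{-2B}/(100p)$, then an exact factorization of $P$ is obtained with $\mathrm{poly}(n,p,B)$ samples and operations.*

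*If Assumption 3 also holds and $\varepsilon\le\kappa/10$, then pruning is exact, with the same probability:*

*(iii) Weights that are $\varepsilon$-close to $\omega$ and have exactly the same zero entries can be computed from*

$$O(n^2\kappa^{-4}\log(2p))+\mathrm{poly}(n,s,\log(1/\varepsilon))$$

*samples, with $\mathrm{poly}(n,p,1/\kappa,\log(1/\varepsilon))$ operations.*

*All the polynomials have absolute degrees and coefficients.*

Since $P$ is homogeneous, a sample can be rescaled to a random sign and a Gaussian length. Theorem 4 therefore holds whenever the line through the input is uniformly distributed. One example is $x=(1,x')$ with $x'$ standard multivariate Cauchy, so a bias node is allowed for that input law.

The second theorem shows that (iii) cannot be obtained by minimizing (2) with little or no smoothing, even with unlimited computing power.

**Theorem 5.** *Let $n=s=\lceil\log p\rceil$, and let each $\omega_j$ have $s$ entries equal to $\pm s^{-1/2}$ and all others zero. Take $L\le p$ independent standard Gaussian inputs. With probability tending to one as $p\to\infty$, the following holds for every $g$, every $\lambda>0$ and every $0\le a\le p^{-3}$: no global minimizer of (2) is $1/(2\sqrt s)$-close to $\omega$.*

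## 4. Examples

Both examples are analytic. We report no numerical simulations.

### 4.1 Nearly parallel summing units

Let $n\ge2$, $\varepsilon\le(3n^2)^{-2}$ and $r=3n^2\varepsilon\le\sqrt\varepsilon$. With $T_n$ the Chebyshev polynomial, put

$$P_\pm(x)=2^{1-n}(rx_1)^n\big(T_n(x_2/(rx_1))\pm1\big)=\prod_{j=1}^n(x_2-rt_j^\pm x_1).$$

The roots $t_j^\pm$ of $T_n\pm1$ lie in $[-1,1]$, so both polynomials are PSNN products. The root $1$ of $T_n-1$ is at distance at least $2/n^2$ from every root of $T_n+1$. Hence one weight vector of $P_-$ has sine distance at least $3\varepsilon$ from every weight vector of $P_+$. No network is $\varepsilon$-close to both.

Outside an event of probability at most $\sqrt r$, we have $|x_2|\ge\sqrt r|x_1|$. Every factor then has modulus at least $\sqrt r|x_1|/2$, and

$$|P_+-P_-|\le4r^{n/2}|P_-|\le4\varepsilon^{n/4}|P_-|.$$

If relative errors of size $4\varepsilon^{n/4}$ were permitted, the two networks could give identical outputs outside that event. Any learner would then need $\Omega(\varepsilon^{-1/4})$ samples. So the order $n\log(1/\varepsilon)$ of the number of digits in Assumption 2 is necessary for Theorem 4(i) as $\varepsilon\to0$.

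### 4.2 A sparse network

The networks of Theorem 5 satisfy Assumption 3 with $\kappa=s^{-1/2}$. Given exact outputs and an injective activation, Theorem 4(iii) with $\varepsilon=\kappa/10$ learns and prunes them from $(\log p)^{O(1)}$ samples. Global minimization of (2) with $a\le p^{-3}$ needs more than $p$ samples. After the units are rescaled optimally, the penalty measures the product of their sizes. It can therefore prefer one dense unit and $n-1$ trivial units to $n$ sparse ones.

## 5. Proofs

We first prove five lemmas. The letter $C$ denotes absolute constants that may change from line to line. Since $\Lambda\le(np/\varepsilon)^{11}$ and $\Lambda^{-\ell}\ge\varepsilon/\Lambda$, for any fixed $A$ we can choose $C_0$ so that

$$|z^l-F(x^l)|\le2\nu\le\delta^{9D_*}. \tag{8}$$

We can also make $\nu$ smaller than any fixed power of $1/\Lambda$.

Three published results are used.

**(F1)** [3] Let a family of sets have VC dimension at most $v\ge1$, and let $0<\rho<1/2$. With probability at least $1-\rho$, an independent sample of size at least $Cv\rho^{-1}\log(1/\rho)$ meets every member of probability greater than $\rho$. The positivity sets of a $v$-dimensional space of functions, and the unions of two such sets, have VC dimension $O(v)$.

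**(F2)** [4] A nonzero polynomial $\psi$ of degree at most $m$ in a Gaussian vector satisfies $\Pr(|\psi|\le t\|\psi\|_{L^2})\le Cm\,t^{1/m}$.

**(F3)** [14, Appendix A] If two monic polynomials of degree $n$ have coefficients of modulus at most $1$ that differ by at most $\eta$, then their roots can be matched within $4n\eta^{1/n}$.

**Lemma 6.** *Let $M=\sum_{j=1}^n\beta_j\zeta_j^{\otimes2k}$ with $\|\zeta_j\|\le1$ and $\beta_j\ge\beta>0$. Extend a chain using a symmetric matrix within $\sigma$, in operator norm, of the compression of $M$ to $W_k$. Then*

$$\operatorname{dist}(\zeta_j^{\otimes k},V_k)^2\le\operatorname{dist}(\zeta_j^{\otimes(k-1)},V_{k-1})^2+2\sigma/\beta.$$

*Proof.* The compression has rank at most $n$, so the discarded eigenvalues of the estimate are at most $\sigma$. A unit vector $y\in W_k$ orthogonal to $V_k$ therefore satisfies $\beta\langle y,\zeta_j^{\otimes k}\rangle^2\le\langle y,My\rangle\le2\sigma$. Also $\operatorname{dist}(\zeta_j^{\otimes k},W_k)=\|\zeta_j\|\operatorname{dist}(\zeta_j^{\otimes(k-1)},V_{k-1})$. Pythagoras' theorem gives the claim. □

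The next lemma is the source of the gain in accuracy.

**Lemma 7.** *Let $w$ be a unit vector with $\operatorname{dist}(w^{\otimes k},V_k)\le\eta$ for $1\le k\le D$. Then*

$$\operatorname{dist}(w^{\otimes k},\mathcal T_k)\le9(D\eta)^9\qquad(1\le k\le9D).$$

*Proof.* Let $\pi_m$ be the orthogonal projection of $w^{\otimes m}$ on $V_m$, with $\pi_0=1$. The projection of $w^{\otimes m}$ on $W_m$ is $\pi_{m-1}\otimes w$. So $\Delta_m=\pi_{m-1}\otimes w-\pi_m$ lies in $W_m$ and has norm at most $\eta$. For $k\le D$, telescoping gives

$$w^{\otimes k}=\pi_k+\sum_{m=1}^k\Delta_m\otimes w^{\otimes(k-m)}. \tag{9}$$

We claim that $\operatorname{dist}(w^{\otimes k},\mathcal T_k^r)\le(D\eta)^r$ for $0\le k\le D$. This is clear if $r=0$ or $k=0$. Otherwise, replace each $w^{\otimes(k-m)}$ in (9) by its projection on $\mathcal T_{k-m}^{r-1}$. The result lies in $\mathcal T_k^r$. By induction on $r$, the error is at most $k\eta(D\eta)^{r-1}$, which proves the claim.

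For $k\le9D$, split $w^{\otimes k}$ into at most nine blocks of orders $k_i\le D$, and project each block on $\mathcal T^9_{k_i}$. The projections have norm at most one, and their product lies in $\mathcal T_k$. The total error is at most $9(D\eta)^9$. □

The following lemma supplies the initialization. It uses complex Hermite estimators as in [7, 18], and Gaussian reweighting in the manner of [2].

**Lemma 8.** *For fixed $A$, with probability at least $1-1/\Lambda$ and with $\Lambda^{O(1)}$ samples and operations, one can find a set $U$ of at most $n$ unit vectors such that $\min_{u\in U}\sin(u,w_j)\le\delta/2$ for every $j$.*

*Proof.* *Localized moments.* Fix a unit vector $u$ and an integer $q\ge1$. Write $w_j=\alpha_ju+b_j$ with $b_j\perp u$, and put

$$S=uu^{\mathrm T}+\sqrt q\,Q_u,\qquad \zeta_j=\alpha_j^{q-1}Sw_j.$$

Then

$$\|\zeta_j\|^2=(1-\|b_j\|^2)^{q-1}\big(1+(q-1)\|b_j\|^2\big)\le1. \tag{10}$$

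Let $h_k$ be the orthonormal Hermite polynomials, and expand $\log|t|=\sum_k\chi_kh_k(t)$. For a standard Gaussian $Z$,

$$\sqrt{(2k)!}\ \mathbb E\big[|Z|^th_{2k}(Z)\big]=t(t-2)\cdots(t-2k+2)\,\mathbb E|Z|^t.$$

Differentiating at $t=0$ gives $\chi_{2k}=(-2)^{k-1}(k-1)!/\sqrt{(2k)!}$ for $k\ge1$. Since $\binom{2k}k\le4^k$, we have $|\chi_{2k}|\ge1/(2k)$.

Let $y=Q_u(x+\mathrm i\xi)$, with $\xi$ an independent standard Gaussian vector. Then

$$\mathbb E\big[h_k(w_j\cdot x)\,h_{d-i}(u\cdot x)\,y^{\otimes i}\big]=\mathbf 1_{k=d}\sqrt{(d)_i}\ \alpha_j^{d-i}b_j^{\otimes i}. \tag{11}$$

Indeed, $\sum_kt^kh_k(w_j\cdot x)/\sqrt{k!}$ is the density that shifts $x$ by $tw_j$. After the shift, the other two factors are independent, with means $(t\alpha_j)^{d-i}/\sqrt{(d-i)!}$ and $(tb_j)^{\otimes i}$. Comparing powers of $t$ gives (11).

For even $m\ge2$, take $d=qm$ and define the random train

$$Y=\sum_{i=0}^m\sqrt{\frac{q^i}{(d)_i}}\ h_{d-i}(u\cdot x)\,\mathrm{Pad}_m(\operatorname{Re}y^{\otimes i},u).$$

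By (11), $\mathbb EY=0$ and $\mathbb E[F(x)Y]=\chi_d\sum_j\zeta_j^{\otimes m}$. We have $(d)_i\ge q^ii!$, and Wick's formula gives $\mathbb E|\langle T',y^{\otimes i}\rangle|^2\le2^ii!\|T'\|^2$. Thus every unit tensor $T$ satisfies

$$\|\langle T,Y\rangle\|_{L^2}\le\sum_i\binom mi2^{i/2}\le3^m.$$

Let $G=z-z'$, where $z$ is the logarithmic output at $x$ and $z'$ is that of an independent sample. Then $\|G\|_{L^4}\le Cn$. Clip $G$ to $[-H,H]$ and multiply by $\langle T,Y\rangle$. This estimates $\chi_d\langle T,\sum_j\zeta_j^{\otimes m}\rangle$ with bias at most $3^m(Cn^2/H+4\nu)$ and variance at most $9^mH^2$.

Suppose that $m=O(\log2n)$, $q\le\Lambda^{O(1)}$ and $T$ is a unit train of polynomial width. Averaging then estimates $\langle T,\sum_j\zeta_j^{\otimes m}\rangle$ at cost $\Lambda^{O(1)}$, with error and failure probability below any fixed power of $1/\Lambda$. Fresh samples are used for each estimate below.

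*Candidates.* Call $U$ an $r$-cover if $|U|\le n$ and every $w_j$ is within sine distance $r$ of $U$. Any single unit vector is a $1$-cover. It suffices to turn an $r$-cover into an $r/2$-cover whenever $\delta/2<r\le1$, with failure probability at most $\Lambda^{-C}$ for a prescribed $C$.

Put

$$\gamma=10^{-4},\qquad q=\lceil\gamma/r^2\rceil,\qquad K=\lceil\gamma^{-2}\log(16n/\gamma)\rceil,\qquad \rho=\Pr(|Z|\ge1/\gamma)^K.$$

Note that $1/\rho$ is bounded by a polynomial in $n$. For each $u\in U$, build a chain of length $K+1$ for the vectors $\zeta_j$, estimating each compression within $\sigma$. Let $\hat M$ be the last estimated compression, and let $M=\sum_j\zeta_j^{\otimes2(K+1)}$. By Lemma 6, the nuclear norm of $\hat M-M$ is at most $2n\sqrt{2K\sigma}+np\sigma$. Choose an inverse polynomial $\sigma$ that makes this at most $\gamma\rho(1-\gamma^2)^{K+1}/4$.

Draw standard Gaussian vectors $\xi_1,\dots,\xi_K$. Contract the first $K$ slots on each side of $M$ and $\hat M$ with these vectors. This gives the matrix

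$$R=\sum_{j'}\prod_{i=1}^K(\xi_i\cdot\zeta_{j'})^2\ \zeta_{j'}\zeta_{j'}^{\mathrm T}$$

and a computable matrix $\hat R$. The spectral decomposition of $\hat M-M$ shows that $\mathbb E\|\hat R-R\|_{\rm op}$ is at most its nuclear norm. Let $v$ be a top unit eigenvector of $\hat R$, and record the normalization of $S^{-1}v$ as a candidate.

Fix $j$ with $\sin(u,w_j)\le r$. Then $(q-1)\|b_j\|^2\le\gamma$, so $\|\zeta_j\|^2\ge1-\gamma^2$ by (10). Put $e=\zeta_j/\|\zeta_j\|$. Condition on the event that $|\xi_i\cdot e|\ge1/\gamma$ for all $i$, which has probability $\rho$.

Let $R_0$ be the part of $R$ coming from the nonzero $\zeta_{j'}$ with $\sin(\zeta_{j'},e)\le2\gamma$. Its trace $\tau$ satisfies

$$\tau\ge(1-\gamma^2)^{K+1}\prod_i(\xi_i\cdot e)^2.$$

For every other index $j'$,

$$\mathbb E\big[(\xi_i\cdot\zeta_{j'})^2\mid\xi_i\cdot e\big]\le(1-3\gamma^2)(\xi_i\cdot e)^2.$$

Hence the conditional mean of $\|\hat R-R_0\|_{\rm op}/\tau$ is at most $2n(1-2\gamma^2)^K+\gamma/4\le\gamma/2$.

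The matrix $R_0/\tau$ is an average of projections within $2\gamma$ of $ee^{\mathrm T}$. So $\|\hat R/\tau-ee^{\mathrm T}\|_{\rm op}\le3\gamma$ with conditional probability at least $1/2$, and then $\sin(v,e)\le4\gamma$. Since $\|Sw_j\|^2\le1+\gamma$, both $S^{-1}e$ and $S^{-1}v$ have norm at least $0.9$. The map $S^{-1}$ multiplies areas by at most $q^{-1/2}$. Therefore

$$\sin(S^{-1}v,w_j)\le5\gamma q^{-1/2}\le r/10.$$

After $C\rho^{-1}\log\Lambda$ draws for each $u$, every $w_j$ has such a candidate with the required probability.

*Selection.* Put $r'=r/10$, $q'=\lceil\log(4n)/r'^2\rceil$ and $\vartheta=(1-r'^2)^{q'}$. Again $1/\vartheta$ is bounded by a polynomial in $n$. For each candidate $v$, estimate $\sum_j(v\cdot w_j)^{2q'}$ within $\vartheta/8$. This is the localized moment with $u=v$, $q=q'$ and $T=v\otimes v$.

The sum is at least $\vartheta$ if $v$ is within $r'$ of some $w_j$. It is at most $\vartheta/4$ if $v$ is farther than $2r'$ from all of them. Keep the candidates whose estimate is at least $\vartheta/2$, and choose among them a maximal subset with pairwise distances greater than $4r'$. It has at most $n$ members and covers every $w_j$ within $5r'=r/2$. □

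We now prove that each round squares the error. Consider the property

$$\operatorname{dist}(w_j^{\otimes k},V_k)\le\delta^D\qquad(1\le j\le n,\ 1\le k\le D). \tag{$H_D$}$$

**Lemma 9.** *There are absolute constants $A\ge20$ and $C_1$ with the following property. Let $U$ be as in Lemma 8, let $D\le D_*$, and let the chain satisfy $(H_D)$. Run Steps 2 and 3 with $L=\Lambda^{C_1}$ samples. With probability at least $1-4\Lambda^{-2}$,*

$$\Lambda^{-2}\le\|v_j\|\le\Lambda^4,\qquad\|\hat M_m-M_m\|\le\delta^{4D}\quad(1\le m\le4D), \tag{12}$$

*and the chain built from $\hat M_2,\dots,\hat M_{4D}$ satisfies $(H_{2D})$.*

*Proof.* Write $X\lesssim Y$ for $X\le\Lambda^{CD}Y$, where $C$ is absolute and does not depend on $A\ge20$. Recall that $J=9D\le\Lambda$. Factors such as $J!$ and $\Lambda^{5J}$ are thus absorbed by this notation. The constant $C_1$ will not depend on $A$ either.

*The fit on the samples.* Assign each $j$ to some $u\in U$ with $\sin(u,w_j)\le\delta/2$, and put $d_j=Q_uw_j/(u\cdot w_j)$. Then $\|d_j\|\le\delta$, and on $\mathcal G$

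$$\log|w_j\cdot x|=\log|u\cdot w_j|+\log|u\cdot x|+\log\Big(1+\frac{d_j\cdot x}{u\cdot x}\Big),\qquad\Big|\frac{d_j\cdot x}{u\cdot x}\Big|\le4\Lambda^5\delta. \tag{13}$$

Expand the last logarithm to order $J$. On $\mathcal G$, the function $F$ is then within $\lesssim\delta^J$ of an expression of the form (4). In it, $c_u$ is the number of indices assigned to $u$, and the tensors are

$$N^*_{u,k}=\frac{(-1)^{k-1}}k\sum_{j\text{ assigned to }u}d_j^{\otimes k}.$$

These tensors are symmetric and have norm at most $n$. By $(H_D)$ and Lemma 7, each is within $\lesssim\delta^J$ of $Q_u^{\otimes k}\mathcal T_k$. Replace each by its projection on that space. This changes the expression on $\mathcal G$ by $\lesssim\delta^J$ and creates asymmetry $\lesssim\delta^J$.

Together with (8), this gives $\min\mathcal E\lesssim\delta^{2J}$. Every term of (5) is nonnegative. So, with $\Psi=\Phi_{\hat\theta}-F$,

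$$|\Psi(x^l)|\lesssim\delta^J\ \ (x^l\in\mathcal G),\qquad\|\hat N_{u,k}-\mathrm{sw}_i\hat N_{u,k}\|\lesssim\delta^J,\qquad|\hat c_u|,\ \|\hat N_{u,k}\|\lesssim1. \tag{14}$$

*The fit at new points.* The sets $\{x\in\mathcal G:|\Phi_\theta(x)-F(x)|>\eta\}$, indexed by $\theta$ and $\eta$, have VC dimension at most $\Lambda^C$. Choose $C_1$ so that (F1) applies with $\rho=\Lambda^{-10}$. Except with probability $\Lambda^{-10}$, (14) then implies

$$|\Psi|\lesssim\delta^J\quad\text{on }\mathcal G\setminus\mathcal B \tag{15}$$

for a set $\mathcal B$ of Gaussian measure at most $\Lambda^{-10}$.

*Derivatives of the fit.* Except with probability $2\Lambda^{-2}$,

$$\|x^0\|\le\Lambda^2,\qquad |u\cdot x^0|\ge\Lambda^{-3}\quad(u\in U).$$

These inequalities imply the bounds on $\|v_j\|$ in (12).

Let $\xi$ be another standard Gaussian vector. For $0\le i<J$, the point $x^0+i\delta\xi$ has law $N(0,(1+i^2\delta^2)I)$. This law is within $\sqrt pJ^2\delta^2\le\Lambda^{-10}$ of the standard one in total variation. So the probability that any of the $J$ points lies in $\mathcal B$ is at most $2\Lambda^{-9}$.

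Call $\xi$ *good* if $\|\xi\|\le\Lambda$ and all $J$ points avoid $\mathcal B$. By Markov's inequality, except with probability $\Lambda^{-2}$ over $x^0$, the good vectors have measure at least $1/2$.

Fix such an $x^0$ and a good $\xi$, and put $\phi(t)=\Psi(x^0+t\xi)$. For complex $t$ with $|t|\le\tau:=\frac12\Lambda^{-4}$, the point $x^0+t\xi$ satisfies the inequalities defining $\mathcal G$. Also $|t\,u\cdot\xi|\le\frac12|u\cdot x^0|$. By (4), (13) and (14), $\phi$ extends holomorphically to this disc, with $|\phi(t)-\phi(0)|\lesssim1$. Its Taylor coefficients therefore satisfy $|\phi_m|\lesssim\tau^{-m}$, uniformly in $m\ge1$.

At the nodes $t=i\delta$, $0\le i<J$, the Taylor polynomial of degree $J-1$ differs from $\phi$ by $\lesssim(J\delta/\tau)^J\lesssim\delta^J$. By (15), its values there are $\lesssim\delta^J$. The absolute coefficients of all the Lagrange polynomials for the nodes $0,\dots,J-1$ sum to at most $J2^{J-1}$. Interpolation gives $|\phi_m|\delta^m\lesssim\delta^J$ for $m<J$. Hence

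$$|\langle\nabla^m\Psi(x^0),\xi^{\otimes m}\rangle|=m!\,|\phi_m|\lesssim\delta^{5D}\qquad(1\le m\le4D).$$

This holds for a set of $\xi$ of measure at least $1/2$. By (F2), the $L^2$ norm of this polynomial in $\xi$ obeys the same bound, up to a factor $(Cm)^m\lesssim1$. For a symmetric tensor $T$, projection on Hermite degree $m$ gives $\|\langle T,\xi^{\otimes m}\rangle\|_{L^2}\ge\sqrt{m!}\,\|T\|$. Consequently

$$\|\nabla^m\Phi_{\hat\theta}(x^0)-\nabla^mF(x^0)\|\lesssim\delta^{5D}\qquad(1\le m\le4D). \tag{16}$$

*The computed trains.* The function $\Phi_{\hat\theta}$ is unchanged when each $\hat N_{u,k}$ is replaced by its symmetrization. With this replacement, Leibniz's rule shows that the right side of (6) is exactly $\nabla^m\Phi_{\hat\theta}(x^0)/(-1)_{m-1}$.

Every permutation of $k$ slots is a product of at most $k^2$ adjacent exchanges. By (14), $\hat N_{u,k}$ is therefore within $\lesssim\delta^J$ of its symmetrization. Formula (6) is linear in these tensors, with norm $\lesssim1$. So the symmetrization need not be computed, and (16) gives

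$$\|\hat M_m-M_m\|\lesssim\delta^{5D}\qquad(1\le m\le4D). \tag{17}$$

*The new chain.* For $k\le2D$, apply Lemma 6 with $\zeta_j=w_j$ and $\beta_j=(w_j\cdot x^0)^{-2k}\ge\Lambda^{-8D}$. Summing over the extensions gives, for the new chain,

$$\operatorname{dist}(w_j^{\otimes k},V_k)^2\lesssim\delta^{5D}\qquad(k\le2D). \tag{18}$$

Finally, choose $A$ at least as large as the constants $C$ in (17) and (18). Then $\Lambda^{CD}\delta^{5D}\le\delta^{4D}$, which proves (12) and $(H_{2D})$. □

**Lemma 10.** *Suppose that (12) holds with $D=D_*$. With probability at least $1-4/\Lambda$, one further sample and $\Lambda^{O(1)}$ operations give weights that are $\varepsilon$-close to $\omega$.*

*Proof.* Put $\varepsilon_0=\Lambda^{-\ell}\le\min(\varepsilon,1/\Lambda)$. The error in (12) is at most $\eta=\varepsilon_0^{4An}$. For $\|\xi\|\le2\Lambda$, let $\mu_1(\xi)\le\dots\le\mu_n(\xi)$ be the numbers $v_j\cdot\xi$ in increasing order.

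Contracting $\hat M_m$ with $\xi/\Lambda^6$ in every slot gives the $m$-th power sum of the numbers $v_j\cdot\xi/\Lambda^6$ within $\eta$, for $m\le n$. The true and estimated power sums have modulus at most one. By induction in Newton's identities, the true and estimated elementary symmetric functions have modulus at most one and differ by at most $n\eta$. Find the roots of the estimated polynomial, sort their real parts and rescale. By (F3), this determines every $\mu_j(\xi)$ within

$$8n\Lambda^6\varepsilon_0^{4A}\le\varepsilon_0^{60}.$$

Now draw a standard Gaussian $\xi$. Except with probability $2/\Lambda$, we have $\|\xi\|\le\Lambda$ and

$$|(v_j-v_{j'})\cdot\xi|\ge\Lambda^{-3}\|v_j-v_{j'}\|\quad\text{for all }j,j'. \tag{19}$$

Number the vectors so that $v_j\cdot\xi=\mu_j(\xi)$. Let $h=\varepsilon_0^{30}$, and let $e_i$ be the $i$-th coordinate vector.

The function $t\mapsto\mu_j(\xi+te_i)$ is piecewise linear and $\Lambda^4$-Lipschitz. Each of its slopes on $[0,h]$ equals $v_{j'}\cdot e_i$ for an index $j'$ attaining the value of the function there. Such an index satisfies $|(v_{j'}-v_j)\cdot\xi|\le2h\Lambda^4$. By (19), $\|v_{j'}-v_j\|\le2h\Lambda^7$.

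The computed difference quotient over $[0,h]$ is thus within $2h\Lambda^7+2\varepsilon_0^{60}/h\le\varepsilon_0^{22}$ of $v_j\cdot e_i$. Doing this for every $i$ gives vectors with $\|\hat v_j-v_j\|\le\varepsilon_0^{21}$. The argument allows the $v_j$ to coincide.

It remains to find the scalar in $P(x)=P(x^0)\prod_j(v_j\cdot x)$. Except with probability $2/\Lambda$, a fresh sample $(x,O)$ has $\|x\|\le\Lambda$ and $|v_j\cdot x|\ge\Lambda^{-4}$ for all $j$. Then $g^{-1}(O)/\prod_j(\hat v_j\cdot x)$ equals $P(x^0)$ up to relative error $\varepsilon_0^{14}$. Multiply $\hat v_1$ by this number and return the resulting $n$ vectors. Each has relative error at most $\varepsilon_0\le\varepsilon$. □

The three statements of Theorem 4 are now proved in turn.

*Proof of Theorem 4(i).* Fix $A$ and $C_1$ by Lemma 9, and then choose $C_0$ large enough for (8) and Lemma 8. By Lemma 8, the initial chain satisfies $(H_1)$. Lemma 9 gives $(H_2),(H_4),\dots,(H_{D_*})$ in turn, and in the last round it gives (12) with $D=D_*$. Lemma 10 then produces the weights.

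There are at most $\Lambda$ rounds, so the total failure probability is at most $9/\Lambda<0.01$. Only $U$ and a chain pass from one round to the next, and every chain has width at most $n$. Sizes therefore do not accumulate, and each round costs $\Lambda^{O(1)}$. □

*Proof of Theorem 4(ii).* Apply (i) and divide each $\hat\omega_j$ by its entry of largest modulus. Every resulting ratio is within $4\sqrt p\,\varepsilon<2^{-2B-1}$ of the corresponding true ratio. The true ratio is rational with denominator at most $2^B$, so continued fractions recover it exactly.

We obtain primitive integer vectors $\bar\omega_j$ with $P(x)=b\prod_j(\bar\omega_j\cdot x)$, where $b$ is an integer and $|b|\le2^{nB}$. Since $2^{nB}\nu<1/2$, rounding $g^{-1}(O)/\prod_j(\bar\omega_j\cdot x)$ for one sample gives $b$. □

*Proof of Theorem 4(iii).* Let $G=z-z'$ as in Lemma 8. Since $\chi_2=1/\sqrt2$,

$$\mathbb E\big[G\,(x_i^2-1)\big]=\sum_jw_{ji}^2+O(\nu).$$

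The variance is $O(n^2)$. The sum on the right is zero if input $i$ is unused, and at least $\kappa^2$ otherwise. A median of means with $O(n^2\kappa^{-4}\log(2p))$ samples identifies the used inputs with probability at least $0.99$.

There are at most $ns$ of them. Apply (i) to these coordinates with fresh samples. Then set to zero every entry with $|\hat\omega_{ji}|<\kappa\|\hat\omega_j\|/2$. Because $\varepsilon\le\kappa/10$, these are exactly the entries whose true value is zero. Removing them does not increase the error. □

*Proof of Theorem 5.* Write $\Omega(v)=\sum_i|v_i|^{1/2}$. With probability tending to one, the following three bounds hold.

- All entries satisfy $|x_i^l|\le3\sqrt{\log p}$, by the Gaussian tail bound.
- We have $\prod_{i<n}|x_i^l|\ge p^{-C}$ for all $l$, by Markov's inequality and $\mathbb E|Z|^{-1/2}<2$.
- The matrix $(x_i^l)_{l,i\le L}$ has an inverse of norm at most $p^3$. Indeed, the norm of each row of the inverse is distributed as $1/|Z|$.

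Let $\hat\omega$ be any network that is $1/(2\sqrt s)$-close to $\omega$. Each $\hat\omega_j$ has $s$ entries of modulus at least $\|\hat\omega_j\|_\infty/3$. Hence

$$\|\hat\omega_j\|_1\le\|\hat\omega_j\|_\infty^{1/2}\,\Omega(\hat\omega_j)\le\frac{\sqrt3}{s}\,\Omega(\hat\omega_j)^2.$$

Also $\Omega(\hat\omega_j)^2\ge s^{3/2}|t_j|/2\ge|t_j|$, so $\Sigma:=\prod_j\Omega(\hat\omega_j)^2\ge1$. The first of the three bounds gives

$$|P_{\hat\omega}(x^l)|\le\big(6/\sqrt{\log p}\big)^n\,\Sigma.$$

By the other two, there is a vector $v$ with $(v\cdot x^l)\prod_{i<n}x_i^l=P_{\hat\omega}(x^l)$ for all $l$, and for large $p$

$$\Omega(v)^2\le p^C\big(6/\sqrt{\log p}\big)^n\,\Sigma\le4^{-n}\Sigma.$$

The network with weights $e_1,\dots,e_{n-1},v$ has the same training outputs as $\hat\omega$. Rescale its units to equal values of $\Omega$ without changing the product. If $v=0$, use the zero network instead. Its unsmoothed penalty sum is then $n\,\Omega(v)^{1/n}\le\frac n2\Sigma^{1/(2n)}$.

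By the arithmetic–geometric mean inequality, the penalty sum of $\hat\omega$ is at least $n\Sigma^{1/(2n)}$. The difference is at least $n/2$. Smoothing changes either sum by at most $np\sqrt a\le n/\sqrt p$. So for large $p$ the new network has a strictly smaller value of (2), for every $g$ and every $\lambda>0$. □

## 6. Conclusion

A PSNN with Gaussian inputs, no bias node and a known injective activation can be reconstructed from sufficiently precise random samples at a cost polynomial in its size and in the number of digits required. No separation or independence of its weight vectors is needed. Under Assumption 3 it can be pruned exactly, with a sample size logarithmic in the number of inputs. Global minimization of the $L_{1/2}$ regularized error, unsmoothed or slightly smoothed, does not have this property.

We have not tried to reduce the exponents, and the method is not practical as it stands. Our proofs also do not cover Gaussian inputs together with a bias node, or Boolean inputs.
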